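\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\setlist[enumerate,1]{label=(\alph*)}

\title{Two values versus three: hardness of causal structure learning\\ in well-specified logistic DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a correctly specified generalized linear DAG on $p$ nodes can be learned in polynomial time. We consider finitely supported families, bounded degree, bounded parameters, and edge weights bounded away from zero. If a node takes at least three values, the graph can be recovered in polynomial time from $O(\log p)$ samples. In the logistic model, no polynomial-time algorithm finds even a compatible order unless $\mathrm{NP}=\mathrm{RP}$. Without intercepts, this remains true when the DAG is promised to be identifiable. Without that promise, it is also hard to bring the excess log-loss below a constant multiple of $p$. This last bound covers all estimates in the model with intercepts, and estimates with $O(p)$ edges in the model without them. The proofs realize the solution set of a Boolean formula as the equivalence class of a logistic DAG. The hard instances have nongeneric weights and are unfaithful.
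\end{abstract}

\noindent\textbf{Keywords:} causal discovery; generalized linear models; logistic regression; identifiability; computational complexity

\section{Introduction}

Generalized linear DAGs (GLM-DAGs) describe each variable by a canonical regression on its parents. \citet{deng2026} recently analyzed one penalized likelihood program for the logistic, Poisson and Gaussian members of this class. Under regularity and separation conditions, its global minimizers select an order compatible with a sparsest member of the \emph{equivalence class}, the set of coefficient matrices that generate the observed law. Their analysis does not need to know what this class contains, or how to reach a global minimizer. We study both questions and find that the logistic model behaves differently from the others.

\paragraph{Overview.}
Let $q$ be a nondegenerate measure on $\R$ whose cumulant function $A$ is finite everywhere. For an acyclic matrix $B\in\R^{p\times p}$ and intercepts $\alpha\in\R^p$, let $\P(\alpha,B)$ be the law with density
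\begin{equation}\label{eq:model}
\prod_{j=1}^p\exp\{x_j\eta_j-A(\eta_j)\},\qquad \eta_j=\alpha_j+x^\top B_{\cdot j},
\end{equation}
with respect to $q^{\otimes p}$. The model of \citet{deng2026} is $\P(B):=\P(0,B)$. In the logistic case, $q$ is counting measure on $\{0,1\}$ and $A(t)=\log(1+e^t)$.

Given all other variables, the log-density of $X_j$ is an affine function plus one strictly concave term for each child of $j$. Three support points reveal this concavity, so sinks can be recognized and removed one at a time. On two points every function is affine, and the test says nothing. The question is whether some other efficient procedure can replace it. We show that none can in the worst case, unless $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Contributions.}
The following results concern logistic DAGs with bounded degree and parameters in one fixed finite set.
\begin{enumerate}
\item For every satisfiable Boolean formula, we construct an intercept-free DAG whose equivalence class is in bijection with the satisfying assignments. Deciding identifiability is therefore coNP-hard, and counting equivalent DAGs is \#P-hard.
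\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a topological order of every identifiable intercept-free DAG. Yet $O(\log p)$ samples determine the distribution exactly, with high probability and in polynomial time.
\item When identifiability is not promised, it is equally hard to reach excess risk $cp$ with intercepts, or $cp^2/(p+\norm{\widehat B}_0)$ without them, for some constant $c>0$. The zero matrix has excess risk at most $p\log2$, so the order $p$ cannot be improved.
\end{enumerate}

\paragraph{Notation.}
We write $B\sim\pi$ if $\pi$ is a topological order of $B$, and $j\prec k$ if $j$ precedes $k$ in the order under discussion. A \emph{prefix} is an initial segment of that order. The number of edges is $\norm{B}_0$, and $|z|$ is the number of ones in a binary vector $z$. A binary variable \emph{has odds} $o$ if it equals one with probability $o/(1+o)$. We use the same symbol for a node and its value when this is unambiguous.

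\subsection{Related work}

\paragraph{Hardness of structure learning.}
Optimizing a score on arbitrary data is NP-hard \citep{chickering1996}, and so is approximating the best polytree within some constant factor \citep{dasgupta1999}. Closest to our work, \citet{chickering2004} prove that minimizing the number of parameters is NP-hard in the large-sample limit. \citet{bhattacharyya2024} extend this to the case where a network with few parameters is promised to exist. These two results use unrestricted conditional tables. Every order then fits exactly, and the difficulty lies in the parameter budget. Our learner has no such budget. Our results also cover a unique representation and, separately, a likelihood gap linear in $p$. We borrow from \citet{chickering2004} the general plan of letting local gadgets interact through acyclicity. Under faithfulness, the Markov equivalence class of a bounded-degree graph can be learned in polynomial time from an independence oracle \citep{claassen2013}.

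\paragraph{Identifiability of GLM-DAGs.}
Logistic DAGs are the fully observed case of sigmoid belief networks \citep{neal1992}. \citet{geiger1999} observe that Markov-equivalent graphs can define different logistic models, and \citet{deng2025} describe the equivalence class when all interactions are allowed. Recovering an order one node at a time is a familiar strategy for Gaussian, count and additive-noise models \citep{ghoshal2018,park2018,rolland2022}. \citet{song2026} use a curvature test for counts with at least three values and nonlinear natural parameters. Our positive results in Section~\ref{sec:model} are elementary instances of this strategy, included to locate the boundary.

\section{Model assumptions and identifiability}\label{sec:model}

\subsection{Equivalence classes}
For a law $P$, let $\cE(P)$ be the set of acyclic $B$ with $\P(B)=P$, and let $\cE_{\min}(P)$ consist of its members with fewest edges. We call $B$ \emph{identifiable} if $\cE(\P(B))=\{B\}$. An order is \emph{compatible} with $P$ if the model under discussion has a representation of $P$ in that order. The excess risk of $(\alpha,B)$ under log-loss is $\KL(P\,\Vert\,\P(\alpha,B))$.

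For an integer $d$ and a compact set $\cW\subset\R\setminus\{0\}$, let $\cC(d,\cW)$ be the set of pairs $(\alpha,B)$ whose graph is acyclic with total degree at most $d$ and whose nonzero entries lie in $\cW$. Let $\cC_0(d,\cW)$ be the subclass with $\alpha=0$. The \emph{full conditional} of a node is its law given all other nodes.

\subsection{Cases in which sinks can be recognized}

\begin{proposition}[Identifiability]\label{prop:id}
\leavevmode
\begin{enumerate}
\item If $q$ has at least three support points, then $\P(\alpha,B)$ determines $(\alpha,B)$.
\item In the logistic model without intercepts, $B$ is identifiable unless some node $j$ has a nonempty set $T$ of children with $\prod_{k\in T}(1+e^{B_{j,k}})=2^{|T|}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The full conditional of a sink $j$ is the member of the family with parameter $\eta_j$. For any other node, the conditional log-density is strictly concave in $x_j$. It agrees with an affine function at no more than two points, so this conditional is outside the family. The law therefore determines the sinks and their parameters. Delete a sink and use induction.

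(b) If $e_j$ is a unit vector, then $P(e_j)/P(0)=\prod_k2/(1+e^{B_{j,k}})$. Let $B'$ represent the same law and let $j$ be a sink of $B'$. This ratio is then one, so $j$ is also a sink of $B$ by the hypothesis. Its full conditional gives $B_{\cdot j}=B'_{\cdot j}$. Deleting $j$ preserves the hypothesis, and induction applies.
\end{proof}

\begin{proposition}[Finite samples]\label{prop:samples}
Fix $d$, $\cW$ and a finitely supported $q$. Given $C\log p$ samples from a member of $\cC(d,\cW)$, with $C=C(d,\cW,q)$, the following can be computed in polynomial time with probability at least $1-1/p$:
\begin{enumerate}
\item the graph, if $q$ has at least three support points;
\item all full conditionals exactly, if $\cW$ is finite.
\end{enumerate}
\end{proposition}

\begin{proof}
A full conditional involves at most $d^2$ other nodes and is bounded below by a constant. For fixed $\epsilon>0$, discretizing its parameters gives $p^{O(1)}$ candidates, one of which has log-probabilities within $\epsilon$ of the truth. Select the candidate with the largest empirical conditional likelihood. By Hoeffding's inequality and a union bound, its expected divergence from the truth is $O(\epsilon)$ with probability at least $1-p^{-3}$. The candidate and the truth together involve at most $2d^2$ other nodes, and each configuration of these has probability bounded below. By Pinsker's inequality, the uniform error is $O(\sqrt\epsilon)$.

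For (b), there are finitely many full conditionals up to relabeling, so a small $\epsilon$ identifies the true one. For (a), the proof of Proposition~\ref{prop:id}(a) and compactness separate sinks from nonsinks by a constant in uniform norm. They likewise separate sinks with different parent sets. Find the lowest-numbered sink and its parents, delete it, and repeat. As long as no error occurs, the remaining sets are deterministic, so a union bound over at most $p^2$ estimates suffices.
\end{proof}

Full conditionals determine a positive law. For finite $\cW$, part (b) followed by exhaustive search therefore recovers every identifiable member of $\cC_0(d,\cW)$ from $O(\log p)$ samples. From here on the model is logistic.

\section{Construction}\label{sec:construction}

Call a CNF formula $\phi$ \emph{admissible} if every clause has two or three literals on distinct variables, and every variable $v_i$ occurs in at most five clauses. We write each clause as $\ell_1\vee\ell_2\vee\ell_3$, with variable indices $i_1\le i_2<i_3$. A two-literal clause has $\ell_1=\ell_2$.

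We build two laws, $P^0_\phi$ and $P^1_\phi$. Version 0 is for the model without intercepts, and version 1 is for the model with them. They differ only in the variable gadget.

\subsection{Selectors and variable gadgets}
Put $\omega(z)=2^{z_1}3^{-z_2}$. These weights satisfy $(1+2)(1+\frac13)=4$, the exception in Proposition~\ref{prop:id}(b).

A \emph{selector} has a binary input $y$ and four nodes $t^+,w_1,w_2,t^-$. They are generated in this order with odds
\begin{equation}\label{eq:selector}
1,\qquad 2^{t^++y},\qquad 3^{-t^+},\qquad \omega(w)(9/10)^y .
\end{equation}
Let $G(\cdot\mid y)$ denote this kernel and its marginals. We call $t^+$ and $t^-$ the \emph{twins}. The second twin is a Gibbs resampling of the first.

\begin{lemma}\label{lem:selector}
The kernel $G$ is invariant under exchange of the twins. Its marginal on a set $U$ is free of $y$ if and only if $U$ omits $w_1$ and at least one twin.
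\end{lemma}

\begin{proof}
By Bayes' rule, the odds of $t^+$ given $(w,y)$ are
\[
\omega(w)\cdot\frac{1+2^y}{1+2^{y+1}}\cdot\frac{2}{4/3}=\omega(w)(9/10)^y .
\]
So the twins are i.i.d.\ given $(w,y)$. The pair $(t^+,w_2)$ is generated without $y$, and by symmetry the law of $(t^-,w_2)$ is also free of $y$. Conversely, $G(w_1=1\mid y)$ is strictly increasing in $y$. The values of $G(t^-=1\mid t^+=0,y)$ at $y=0$ and $y=1$ also differ:
\[
\tfrac14\big(\tfrac12+\tfrac23+\tfrac14+\tfrac25\big)<0.455<\tfrac16\big(\tfrac9{19}+\tfrac3{13}\big)+\tfrac13\big(\tfrac9{14}+\tfrac38\big).\qedhere
\]
\end{proof}

The \emph{variable gadget} for $v_i$ has a block $Z_i$ with law $\mu$. For each literal $\ell\in\{v_i,\neg v_i\}$ it also has a binary input $a_\ell$ and a block $D_\ell$. Given $Z_i=z$ and the inputs, the two blocks are independent with laws $K(\cdot\mid z,a_\ell)$.
\begin{itemize}
\item \emph{Version 0.} Here $z\in\{0,1\}^2$ and $\mu(z)=(1+\omega(z))/8$. The block $D$ is one node $u$, with odds $\omega(z)(3/2)^a$.
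\item \emph{Version 1.} Here $z\in\{0,1\}^3$ and $\mu(z)\propto(1+2^{|z|})(1+2^{|z|+1})$. The block $D$ consists of two conditionally independent nodes $u,u'$, with odds $2^{|z|+a}$ and $2^{|z|+1-a}$.
\end{itemize}
In each version, $\mu$ is outside the relevant model but becomes representable once one block $D$ is attached.

\begin{lemma}\label{lem:variable}
\leavevmode
\begin{enumerate}
\item Given $a$, the law $\mu(z)K(x_D\mid z,a)$ is generated by logistic conditionals with $D$ before $Z$. In version 0 they have no intercepts.
\item Let $L$ be the log-odds under $\mu$ of any node of $Z$ given the others. In version 0, $L$ is an affine function of one variable with $|L(0)|=\log(3/2)$. In version 1, $L$ is not affine.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In version 0, checking the four values of $z$ gives
\[
\frac{1+\omega(z)}{1+\frac32\omega(z)}=\frac45\Big(\frac{15}{16}\Big)^{z_1}\Big(\frac{10}{9}\Big)^{z_2}.
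\]
The product $\mu K$ equals $\frac18\omega(z)^u(3/2)^{ua}$ times the $a$-th power of this expression. Given $(u,a)$, the nodes $z_1,z_2$ are therefore independent with odds $2^u(15/16)^a$ and $3^{-u}(10/9)^a$. Summing over $z$ shows that $u$ has odds $(851/589)^a$.

In version 1, $\mu K\propto2^{(u+u')|z|+au+(1-a)u'}$. Given $(u,u',a)$, the nodes of $Z$ are independent with odds $2^{u+u'}$. The law of $(u,u')$ is proportional to $(1+2^{u+u'})^32^{au+(1-a)u'}$. The log-odds of $u'$ given $(u,a)$ are a function of $u$ plus a function of $a$, and those of $u$ given $a$ are a function of $a$. Both are affine, since the arguments are binary.

(b) In version 0, the odds at zero are $3/2$ for $z_1$ and $2/3$ for $z_2$. In version 1, they are $5/2$, $3$ and $17/5$ when zero, one and two of the other nodes equal one. This is not a geometric progression.
\end{proof}

\subsection{Wiring}
Every gadget input is a \emph{relay}. A relay $a$ has a parent set $\PA(a)$ and log-odds
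\[
h_a=b\sum_{k\in\PA(a)}x_k,\qquad b=\log2 .
\]
Its parents include eleven \emph{coins}, which are independent fair bits used nowhere else. There is one \emph{literal relay} $a_\ell$ for each literal. Each clause has two \emph{clause relays} $y_1,y_2$, and $y_k$ is the input of its own selector, with twins $t_k^\pm$. The clause adds the following parents:
\begin{equation}\label{eq:wiring}
\begin{gathered}
Z_{i_1}\cup Z_{i_3}\to y_1,\qquad Z_{i_2}\cup\{t_1^-\}\to y_2,\qquad t_2^-\to a_{\ell_3},\\
t_k^+\to a_{\ell_k},\qquad t_k^-\to a_{\neg\ell_k}\qquad(k=1,2).
\end{gathered}
\end{equation}
Each relay $a$ drives a block $W_a$ through a kernel $K_a$. For a literal relay these are $D_\ell$ and $K$. For a clause relay they are the four selector nodes and $G$. In either version, define
\begin{equation}\label{eq:P}
P_\phi(x)=2^{-\#\text{coins}}\prod_i\mu(x_{Z_i})\prod_aF_a(x),\qquad F_a=e^{x_ah_a-A(h_a)}K_a .
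\end{equation}

Assign \emph{level} $k$ to each $y_k$ and level $3$ to the literal relays. A node of $W_a$ is a parent only of relays whose level exceeds that of $a$. We can thus draw the coins and the blocks $Z_i$ first, and then the relays and their blocks by level. Hence $P_\phi$ is a probability law that can be sampled efficiently, whether or not $\phi$ is satisfiable. Its dimension $p$ is proportional to the number of variables and clauses, up to absolute constants.

Finally, every order $\pi$ of the nodes defines an assignment $\sigma_\pi$. It declares false the literal $\ell\in\{v_i,\neg v_i\}$ whose block $D_\ell$ contains the first node of $D_{v_i}\cup D_{\neg v_i}$.

\section{Computational lower bounds}

\subsection{Main results}

\begin{theorem}[Encoding]\label{thm:encode}
There are an integer $d$, a finite set $\cW$ and a constant $c>0$ such that the following hold for every admissible formula $\phi$.
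\begin{enumerate}
\item From a satisfying assignment $\sigma$ one can compute in polynomial time a matrix $B_\sigma\in\cC_0(d,\cW)$ with law $P^0_\phi$, and a member of $\cC(d,\cW)$ with law $P^1_\phi$.
\item The map $\sigma\mapsto B_\sigma$ is a bijection from the satisfying assignments onto $\cE(P^0_\phi)$, and $\cE(P^0_\phi)=\cE_{\min}(P^0_\phi)$.
\item Suppose that $B\sim\pi$ and that $\sigma_\pi$ violates $m\ge1$ clauses. Then, in versions 0 and 1 respectively,
\[
\KL\big(P^0_\phi\,\Vert\,\P(B)\big)\ge\frac{c\,m^2}{m+\norm{B}_0},
\qquad
\KL\big(P^1_\phi\,\Vert\,\P(\alpha,B)\big)\ge c\,m .
\]
Here $\alpha$, the weights of $B$ and its degrees are unrestricted.
\end{enumerate}
\end{theorem}

\begin{theorem}[Hardness]\label{thm:hard}
Let $d,\cW$ be as in Theorem~\ref{thm:encode}. There is a constant $c_*>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm with access to samples and running time polynomial in $p$ performs any of the following tasks with probability at least $2/3$.
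\begin{enumerate}
\item For every identifiable $B^0\in\cC_0(d,\cW)$, output a topological order of $B^0$.
\item For every $B^0\in\cC_0(d,\cW)$, output an acyclic $\widehat B$ with
\[
\KL\big(\P(B^0)\,\Vert\,\P(\widehat B)\big)\le\frac{c_*\,p^2}{p+\norm{\widehat B}_0}.
\]
\item For every $(\alpha^0,B^0)\in\cC(d,\cW)$, output an order $\widehat\pi$ with
\[
\inf_{\alpha,\ B\sim\widehat\pi}\KL\big(\P(\alpha^0,B^0)\,\Vert\,\P(\alpha,B)\big)\le c_*\,p .
\]
\end{enumerate}
Moreover, given $B^0\in\cC_0(d,\cW)$, it is coNP-hard to decide whether $B^0$ is identifiable, and \#P-hard to compute $|\cE(\P(B^0))|$.
\end{theorem}

With intercepts, every two-point family is an affine recoding of the logistic one. Proposition~\ref{prop:samples}(a) and Theorem~\ref{thm:hard}(c) thus give a dichotomy for finitely supported families. Assuming $\mathrm{NP}\ne\mathrm{RP}$, a compatible order can be learned in polynomial time on every class $\cC(d,\cW)$ if and only if the family takes at least three values.

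\begin{remark}[The penalized objective]
The quasi-MCP penalty of \citet{deng2026} is nonnegative and charges at most $\lambda\delta/2$ per edge. A DAG within $\epsilon$ of the minimum of their population objective therefore has excess risk at most $\epsilon+dp\lambda\delta/4$. The threshold in Theorem~\ref{thm:hard}(b) is always at least $c_*$. So minimizing that objective to a small constant additive error is hard whenever $\lambda\delta=o(1/p)$, which includes their finite-sample tuning. This holds for any acyclicity function and any solver.
\end{remark}

\subsection{Proof outline}
A variable gadget requires at least one of its two inputs to precede the last node of $Z_i$. A selector requires at least one of its two twins to follow its input. Combining such disjunctions is a classical source of hardness in ordering problems \citep{opatrny1979,bodirsky2010}, and \eqref{eq:wiring} turns them into clauses.

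The main work is to exclude unintended representations, whose graphs may be unrelated to the construction. The coins do this. If a relay is misplaced, some nearby node has log-odds that are nonlinear in that relay's coins. No other factor contains these coins, so the nonlinearity cannot be cancelled elsewhere. The argument is local, and the costs of different violated clauses add up.

\section{Proofs}

\subsection{Representations from assignments}

\begin{proof}[Proof of Theorem~\ref{thm:encode}(a)]
Fix a satisfying assignment $\sigma$. In each variable gadget, let $\ell$ be the false literal. Generate $D_\ell$ and then $Z_i$ by Lemma~\ref{lem:variable}(a), and generate $D_{\neg\ell}$ by $K$. In selector $k$ of a clause, use \eqref{eq:selector} as written if $\ell_k$ is false, and with the twins exchanged if $\ell_k$ is true. Keep the relays and coins. The product of these logistic conditionals is \eqref{eq:P}. The degrees are bounded, the parameters lie in a fixed finite set, and version 0 has no intercepts.

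It remains to check acyclicity. Each gadget is acyclic, and the next relay on a path from a clause relay has a higher level. A cycle must therefore contain a literal relay. The relay of a true literal points only to sinks, so all literal relays on the cycle belong to false literals.

Consider the segment between two consecutive literal relays on the cycle. It passes through some $Z_i$ and then through one clause. It can leave a selector only through the twin generated last. By \eqref{eq:wiring}, it can reach the relay of a false literal only along $t_2^-\to a_{\ell_3}$, with $\ell_2$ and $\ell_3$ both false. Then $\ell_1$ is true, so $t_1^-$ is a root and the segment entered $y_2$ from $Z_{i_2}$. The variable index thus increases from $i_2$ to $i_3$ along every segment, which rules out a cycle.
\end{proof}

\subsection{Local lower bounds on the risk}
Fix a version and write $P=P_\phi$. Constants below are absolute, and $c$ may change from line to line. Call two nodes \emph{neighbors} if they occur in a common factor of \eqref{eq:P}. This graph has bounded degree, and the factors are positive and come from a finite list. All full conditional probabilities therefore lie in $[\gamma,1-\gamma]$ for a constant $\gamma>0$. By averaging, the same holds when conditioning on any set of other nodes.

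Fix an order $\pi$ and parameters $(\alpha,B)$ with $B\sim\pi$, where $\alpha=0$ in version 0. The symbol $\PA(a)$ continues to refer to Section~\ref{sec:construction}, not to $B$. Let $S_j$ be the set of predecessors of $j$, and let $L_j$ be the log-odds of $X_j$ given $X_{S_j}$ under $P$. Put
\[
\xi_j=\E_P|\eta_j-L_j| .
\]

\begin{lemma}\label{lem:analytic}
\leavevmode
\begin{enumerate}
\item $\KL(P\,\Vert\,\P(\alpha,B))\ge c\sum_j\min(\xi_j^2,1)$.
\item Let $T\subseteq S_j$. Suppose that for each value of $x_{S_j\setminus T}$, the function $x_T\mapsto L_j$ has uniform distance at least $\delta$ from all affine functions. Then $\xi_j\ge\gamma^{|T|}\delta$.
\item If $f(x)=f(0)+g^\top x$ and $\norm{g}_0\le k$, then $\E_P|f|\ge c|f(0)|/\sqrt{1+k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the chain rule, the divergence is
\[
\sum_j\E_P\big[A(\eta_j)-A(L_j)-A'(L_j)(\eta_j-L_j)\big].
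\]
The functions $L_j$ are uniformly bounded, so $A''$ is bounded below within distance one of their ranges. Each integrand is thus at least $cH(|\eta_j-L_j|)$, where $H(s)=s^2/2$ for $s\le1$ and $H(s)=s-1/2$ for $s>1$. Now apply Jensen's inequality.

(b) Given $X_{S_j\setminus T}$, some value of $x_T$ has $|\eta_j-L_j|\ge\delta$. Its conditional probability is at least $\gamma^{|T|}$.

(c) Coloring the neighbor graph gives a set $I$ of pairwise nonneighbors with $\norm{g_I}_2\ge c\norm{g}_2$. The coordinates in $I$ are independent given $X_{I^c}$. Hence $Y=f-\E[f\mid X_{I^c}]$ satisfies
\[
\E Y^2\ge\gamma(1-\gamma)\norm{g_I}_2^2,\qquad \E Y^4\le3\norm{g_I}_2^4 .
\]
H\"older's inequality gives $2\E|f|\ge\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge c\norm{g}_2$ when $g\ne0$. Combine this with $|f(0)|\le\E|f|+\sqrt k\,\norm{g}_2$.
\end{proof}

Set $\nu_j=1+\norm{B_{\cdot j}}_0$ in version 0 and $\nu_j=1$ in version 1. Call $j$ \emph{bad} if $\xi_j\ge\epsilon/\sqrt{\nu_j}$. The constant $\epsilon\in(0,1]$ is chosen below the finitely many absolute lower bounds obtained in the proofs that follow.

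\begin{lemma}[Ten coins]\label{lem:coins}
For all $M,\delta>0$ there is $\delta'>0$ with the following property. Suppose that $\beta_1,\dots,\beta_4\in[-M,M]$, $|\beta_1-\beta_3|\ge\delta$ and $|\beta_1-\beta_4|\ge\delta$. Then the function
\[
r\mapsto A(\beta_1+b|r|)+A(\beta_2+b|r|)-A(\beta_3+b|r|)-A(\beta_4+b|r|),\qquad r\in\{0,1\}^{10},
\]
has uniform distance at least $\delta'$ from all affine functions.
\end{lemma}

Taking $\beta_2=\beta_3=\beta_4$ covers a difference of two terms.

\begin{proof}
By compactness, it suffices to show that the function is never affine. It equals $\log R(2^{|r|})$, where
\[
R(\zeta)=\frac{(1+e^{\beta_1}\zeta)(1+e^{\beta_2}\zeta)}{(1+e^{\beta_3}\zeta)(1+e^{\beta_4}\zeta)}.
\]
If it is affine, then $R(\zeta)R(4\zeta)=R(2\zeta)^2$ at the nine points $\zeta=2^0,\dots,2^8$. Clearing denominators gives a polynomial equation of degree at most eight, so the equation holds identically. Thus $R(2\zeta)/R(\zeta)$ is unchanged when $\zeta$ is halved, and it equals its limit $1$ at zero. The same argument now gives $R\equiv1$. But $R$ vanishes at $-e^{-\beta_1}$, a contradiction.
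\end{proof}

\begin{lemma}[Misplaced relays]\label{lem:misplaced}
Let $a$ be a relay.
\begin{enumerate}
\item If $a$ precedes some node of $\PA(a)$, then a node of $\PA(a)$ is bad.
\item Suppose that $a$ follows $\PA(a)$, and let $U\subseteq W_a\cap S_a$ be nonempty. Let $S$ be the shortest prefix containing $U\cup\PA(a)$. Write the log-odds of $X_a$ given $X_S$ as $h_a+\theta$. Suppose that, for every $u\in U$ and every value of $x_{S\setminus U}$, there is a value of $x_{U\setminus\{u\}}$ at which flipping $x_u$ changes $\theta$ by at least $\delta$. Then the last node $j$ of $S$ has $\xi_j\ge c(\delta)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a function \emph{coin-free} if it does not involve the coins of $a$. For any set $S\supseteq\PA(a)$ that omits $a$, the marginal law of $(X_a,X_S)$ has the form
\begin{equation}\label{eq:coinfree}
e^{x_ah_a-A(h_a)}f(x_a,x_S),\qquad f\text{ coin-free}.
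\end{equation}
For $j\in\PA(a)$, let $h^0$ denote $h_a$ evaluated at $x_j=0$.

(a) Let $j$ be the last node of $\PA(a)$. The prefix ending at $j$ contains $a$. By \eqref{eq:coinfree}, $L_j$ equals $A(h^0)-A(h^0+b)$ plus a coin-free term. Apply Lemmas~\ref{lem:coins} and~\ref{lem:analytic}(b), taking $T$ to be ten coins of $a$ other than $j$.

(b) By \eqref{eq:coinfree}, $\theta=\log\{f(1,x_S)/f(0,x_S)\}$ is coin-free. It is bounded because $h_a$ and $h_a+\theta$ are. Summing over $x_a$ gives
\[
P(x_S)=f(0,x_S)\exp\{A(h_a+\theta)-A(h_a)\}.
\]
Let $\theta_0,\theta_1$ be the values of $\theta$ at $x_j=0,1$. Up to a coin-free term,
\[
L_j=\begin{cases}
A(h_a+\theta_1)-A(h_a+\theta_0),&j\in U,\\
A(h^0)+A(h^0+b+\theta_1)-A(h^0+b)-A(h^0+\theta_0),&j\in\PA(a).
\end{cases}
\]
Let $T$ consist of $U\setminus\{j\}$ and ten coins of $a$ other than $j$. Fix the values in $S_j\setminus T$. In the first case, choose $x_{U\setminus\{j\}}$ with $|\theta_1-\theta_0|\ge\delta$. In the second, the hypothesis lets us choose $x_U$ with $|\theta_0|\ge\delta/2$. In both cases Lemma~\ref{lem:coins} applies to the remaining function of the ten coins, with separation $\min(b,\delta/2)$. Lemma~\ref{lem:analytic}(b) completes the proof.
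\end{proof}

\subsection{Orders without nearby bad nodes}

\begin{definition}
A literal relay $a_\ell$ is \emph{respected} if it follows $\PA(a_\ell)$ and precedes every node of $D_\ell$. A clause relay $y$ is \emph{respected} if it follows $\PA(y)$ and precedes both $w_1$ and at least one twin of its selector.
\end{definition}

A relay is \emph{below} $a$ if it has a parent in $W_a$, or is below such a relay. Each relay has a bounded number of relays below it, all of higher level.

\begin{lemma}[Pruning]\label{lem:prune}
Let $\cR$ be a set of respected relays that contains all relays below its members, and let $S$ be a prefix. The marginal of \eqref{eq:P} on $S$ is unchanged if, for every $a\in\cR\setminus S$, we delete the variables $\{a\}\cup(W_a\setminus S)$ and replace $F_a$ by a function of $x_{W_a\cap S}$ alone. This function is $1$ for a literal relay and $G(x_{W_a\cap S}\mid0)$ for a clause relay.
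\end{lemma}

\begin{proof}
Process $\cR\setminus S$ in decreasing order of level. Outside $F_a$, a node of $W_a\setminus S$ occurs only as a parent of relays below $a$. These relays are respected, so they follow that node and are outside $S$. They have thus been removed already, and we can sum $K_a$ over $W_a\setminus S$. All nodes of $W_a\cap S$ precede $a$. For a literal relay this set is empty, and for a clause relay its marginal is free of $x_a$ by Lemma~\ref{lem:selector}. Finally, $e^{x_ah_a-A(h_a)}$ sums to one over $x_a$.
\end{proof}

\begin{lemma}\label{lem:respected}
Suppose that $\PA(a')\cup W_{a'}$ contains no bad node whenever $a'=a$ or $a'$ is below $a$. Then $a$ is respected.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:misplaced}(a), $a$ follows $\PA(a)$. Suppose that it is not respected. We verify the hypothesis of Lemma~\ref{lem:misplaced}(b) with an absolute $\delta$, which produces a bad node in $\PA(a)\cup W_a$. We use induction on decreasing level.

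\emph{Literal relays.} Take $U=D_\ell\cap S_a$, which is nonempty. The variables $\{a\}\cup D_\ell$ occur only in $F_a$. With $S$ and $\theta$ as in Lemma~\ref{lem:misplaced}(b), it follows that
\[
e^{\theta}=\frac{\E\big[K(x_U\mid X_{Z_i},1)\mid x_{S\setminus U}\big]}{\E\big[K(x_U\mid X_{Z_i},0)\mid x_{S\setminus U}\big]} .
\]
Suppose that $U$ is one node. Then $K(x_U=1\mid z,1)-K(x_U=1\mid z,0)$ has the same sign for all $z$ and is bounded away from zero. The same holds after averaging over $z$. Flipping $x_U$ changes $\theta$ by the difference of the logits of these two averages, which is at least a constant in absolute value. The only other case is $U=\{u,u'\}$ in version 1. There the ratio of the kernels is $2^{u-u'}$ for every $z$, so $\theta=b(u-u')$.

\emph{Clause relays.} Put $U_0=W_a\cap S_a$. By Lemma~\ref{lem:selector}, $G(x_{U_0}\mid1)$ and $G(x_{U_0}\mid0)$ are different probability laws. Their log-ratio $\vartheta$ is therefore nonconstant. Let $U\subseteq U_0$ be the set of variables on which it depends.

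The relays below $a$ are respected by induction. Apply Lemma~\ref{lem:prune} to them, with the prefix $S_a\cup\{a\}$. This removes every relay with a parent in $W_a\setminus U_0$, so these nodes can be summed out of $K_a$. Now $x_a$ occurs only in $e^{x_ah_a-A(h_a)}G(x_{U_0}\mid x_a)$, whose variables all lie in the prefix. The log-odds of $X_a$ given $X_{S_a}$ are thus $h_a+\vartheta$. They depend only on $\PA(a)\cup U$, so they are unchanged on passing to the shorter prefix $S$. Hence $\theta=\vartheta$. There are finitely many possibilities for $\vartheta$, which gives an absolute $\delta$.
\end{proof}

Let $z_i^*$ denote the last node of $Z_i$.

\begin{lemma}\label{lem:early}
Suppose that $z_i^*$ is not bad. Suppose also that the two literal relays of $v_i$, the clause relays with parents in $Z_i$, and all relays below these are respected. If $\ell$ is the literal of $v_i$ that is false under $\sigma_\pi$, then $a_\ell\prec z_i^*$.
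\end{lemma}

\begin{proof}
Let $S$ be the prefix ending at $z_i^*$, and suppose that it misses $D_{v_i}\cup D_{\neg v_i}$. Every clause relay with a parent in $Z_i$ has $z_i^*$ as a parent, so it is outside $S$. Lemma~\ref{lem:prune} removes these relays. The two kernels $K$ of the gadget, if still present, sum to one. The block $Z_i$ then occurs only in $\mu$, so $L_{z_i^*}$ is the function $L$ of Lemma~\ref{lem:variable}(b).

In version 1, Lemma~\ref{lem:analytic}(b) shows that $z_i^*$ is bad. In version 0, $f=\eta_{z_i^*}-L$ is affine, has at most $\nu_{z_i^*}$ nonzero slopes, and satisfies $|f(0)|=\log(3/2)$. Lemma~\ref{lem:analytic}(c) again shows that $z_i^*$ is bad.

So the first node of $D_{v_i}\cup D_{\neg v_i}$ precedes $z_i^*$. This node lies in $D_\ell$ by the definition of $\sigma_\pi$, and it follows the respected relay $a_\ell$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:encode}}

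\begin{proof}[Proof of part (c)]
By Lemmas~\ref{lem:respected} and~\ref{lem:early}, there is a constant $\rho$ with the following property. If no bad node is within distance $\rho$ of a clause's relays in the neighbor graph, then those relays and the literal relays of its variables are respected, and the conclusion of Lemma~\ref{lem:early} holds for its variables.

Suppose that $\sigma_\pi$ violates such a clause. For $k=1,2$, the wiring \eqref{eq:wiring} gives
\[
t_k^+\prec a_{\ell_k}\prec z_{i_k}^*\prec y_k .
\]
Since $y_k$ precedes one of its twins, $y_k\prec t_k^-$. This yields the contradiction
\[
a_{\ell_3}\prec z_{i_3}^*\prec y_1\prec t_1^-\prec y_2\prec t_2^-\prec a_{\ell_3}.
\]
Every violated clause thus has a bad node within distance $\rho$. The neighbor graph has bounded degree, so the set $J$ of bad nodes satisfies $|J|\ge cm$. By Lemma~\ref{lem:analytic}(a), the divergence is at least $c\sum_{j\in J}1/\nu_j$. This sum is $|J|$ in version 1. In version 0 it is at least $|J|^2/(|J|+\norm{B}_0)$ by the Cauchy--Schwarz inequality.
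\end{proof}

\begin{proof}[Proof of part (b)]
Different assignments orient some variable gadget differently, so the map is injective. The number of edges of $B_\sigma$ does not depend on $\sigma$. It remains to prove surjectivity.

Let $\P(B)=P^0_\phi$ and $B\sim\pi$. Then $L_j=\eta_j$ for all $j$, so no node is bad and all relays are respected. By part (c), $\sigma=\sigma_\pi$ satisfies $\phi$. We show that $B_\sigma\sim\pi$. This suffices, because column $j$ of both matrices is then the coefficient vector of $L_j$.

With inputs set to zero, the selector and the variable gadget have the same law,
\[
Q(s,s',z)=\frac{\omega(z)^{s+s'}}{8(1+\omega(z))}.
\]
For a selector, $s,s'$ are the twins and $z=w$. For a variable gadget, $s,s'$ are the two nodes of $D_{v_i}\cup D_{\neg v_i}$.

Let $j$ be a gadget node and $S$ the prefix ending at $j$. Apply Lemma~\ref{lem:prune} to all relays. The remaining relays and their parents lie in $S_j$. So $P(x_S)$ is a marginal of the kernel of $j$'s gadget times a function free of $x_j$, and this marginal does not depend on inputs outside $S$. Since $L_j(0)=\eta_j(0)=0$, the node $j$ has odds $1$ under $Q$ given that its predecessors within the gadget are zero.

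Under $Q$, the marginal odds of $z_1,z_2$ are $7/5$ and $3/5$, so neither comes first. Their odds given that the other three nodes are zero are $2/3$ and $3/2$, so neither comes last. Each gadget therefore begins with one of $s,s'$ and ends with the other.

In a variable gadget, the first node belongs to the false literal by the definition of $\sigma$, as in $B_\sigma$. In selector $k$, consider the twin that $B_\sigma$ generates first. It is a parent of the relay of the false literal of $v_{i_k}$. By Lemma~\ref{lem:early} it precedes $z_{i_k}^*$, hence $y_k$, hence $w_1$. So it is also the first node of the selector in $\pi$. Thus $\pi$ agrees with the edges of $B_\sigma$ inside the gadgets. It agrees with the edges into and out of relays because all relays are respected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
We use two published results.
\begin{enumerate}[label=(\roman*)]
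\item Suppose that a randomized polynomial-time algorithm rejects every unsatisfiable CNF formula, and accepts with probability at least $1/2$ every formula with exactly one solution. Then $\mathrm{NP}=\mathrm{RP}$ \citep{valiant1986}.
\item Consider formulas with three distinct variables in each clause and five occurrences of each variable. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses \citep{feige1998}.
\end{enumerate}
We also use the standard fact that any CNF formula can be made admissible in polynomial time, with an efficiently computable bijection between solutions. First introduce a variable for each binary gate, with clauses that define its value. Then replace each unit clause $\ell$ by $(\ell\vee v)\wedge(\ell\vee\neg v)\wedge(\neg\ell\vee\neg v)$ for a new variable $v$. Finally, replace the occurrences of each repeated variable by copies joined in a cycle of implications.

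Given an admissible $\phi$, run the supposed algorithm on samples from the appropriate version of $P_\phi$, and stop it at its time bound. The sampling probabilities form a fixed set of rationals, so the samples can be simulated with exponentially small error. Extract an order $\pi$ from the output and compute $\sigma_\pi$. Reject if the output is invalid.

For (a), accept if $\sigma_\pi$ satisfies $\phi$. An unsatisfiable formula is never accepted. If $\phi$ has exactly one solution, Theorem~\ref{thm:encode}(a,b) shows that $P^0_\phi$ comes from an identifiable member of $\cC_0(d,\cW)$. By Theorem~\ref{thm:encode}(c), each of its topological orders decodes to the solution. Now apply (i).

For (b) and (c), take $\phi$ from (ii), and accept if $\sigma_\pi$ violates less than an $\epsilon_0$ fraction of the clauses. A negative instance is never accepted. On a satisfiable instance the samples come from the stated class, and the number of clauses is of order $p$. An order that is not accepted has $m\ge cp$. By Theorem~\ref{thm:encode}(c), it cannot meet the stated guarantee if $c_*$ is small enough. Hence $\mathrm{NP}=\mathrm{RP}$.

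For the last claim, let $\psi$ be any CNF formula and $v$ a new variable. Take the clauses $\neg v\vee C$ for each clause $C$ of $\psi$, and $v\vee\neg v_i$ for each variable $v_i$ of $\psi$. The solutions are the all-false assignment and the solutions of $\psi$ with $v$ true. Make this formula admissible, and let $\sigma$ be the image of the all-false solution. By Theorem~\ref{thm:encode}(b), $|\cE(\P(B_\sigma))|$ is one plus the number of solutions of $\psi$. \qed

\section{Discussion}
Among finitely supported canonical GLM-DAGs, the two-valued case is the computational exception. Its equivalence classes can encode Boolean formulas, and a distribution that is easy to estimate can have a unique intercept-free DAG that is hard to find.

These are worst-case results. The instances use exact relations among weights, and they are unfaithful: $Z_i$ is independent of the relay of the false literal, which is one of its ancestors. They therefore do not conflict with the good performance of gradient-based methods on randomly drawn weights. We have not shown that the instances satisfy the order-uniform regularity and constant-gap assumptions of \citet{deng2026}. Whether hardness persists under those assumptions remains open, as does hardness under an identifiability promise in the model with intercepts.

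\end{document}
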